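\documentclass[12pt]{article}
\usepackage{latexsym}
\usepackage{theorem}
\usepackage{amsmath}
\usepackage{amsfonts}
\usepackage{natbib}
\usepackage{hyperref}

\theorembodyfont{\rmfamily}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\la}{\lambda}
\newcommand{\eps}{\varepsilon}
\newcommand{\Vup}{\overline{V}}
\newcommand{\Vlo}{\underline{V}}

\title{The Price of a Uniform When a Perimeter Is Attacked in Stages}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
\noindent
Patrollers are sent around a perimeter at a limited long-run rate, and each one who passes an exposed attacker detects him independently with the same probability. Lin (2022) proved that if the attacker is exposed for one unbroken interval, then uniformed patrollers do as well as undercover ones. We determine how badly this conclusion can fail when the attack consists of several stages, on a fixed timetable known to the defender. Lin's formula for the value holds at all patrol rates if and only if the set of exposure times tiles the real line. Two stages are enough to make a uniform costly. Our main result is an attack, with a large but finite number of stages, against which undercover patrollers come arbitrarily close to Lin's value, while uniformed patrollers can improve on Poisson dispatch by only an arbitrarily small amount. Such an attack exists even if each patroller is recognized with only a small positive probability. Consequently, uniformed patrollers always retain a fraction $1-1/e$ of the undercover detection probability, and this constant is best possible. We also find the exact value of Lin's finite time game.
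\end{abstract}

\section{Introduction}
\label{sec:introduction}

An attack on a perimeter need not be visible from start to finish. An intruder may apply a corrosive to a fence, take cover while it works, and come back to break through. \cite{Lin2022} showed that, against an uninterrupted attack, a well-designed patrol loses nothing by being visible. Is that still true when the attack comes in stages? If not, how much can a uniform cost?

Consider a zero-sum Stackelberg game at one point of the perimeter. The defender first commits to a probability distribution over \textit{schedules}. A schedule lists the times $0<s_1\leq s_2\leq\cdots$ at which patrollers pass the point. Writing $N(I)$ for the number of patrollers who pass during a set of times $I$, we require that, almost surely,
\begin{equation}
\limsup_{T\rightarrow\infty} \frac{N((0,T])}{T}\leq \la .
\label{eq:rate}
\end{equation}
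Every schedule we construct has distinct arrival times and rate exactly $\la$, so the results also hold if these two properties are required, as they are in \cite{Lin2022}.

The attack is described by a \textit{pattern}
\[
A=(a_1,b_1]\cup\cdots\cup(a_n,b_n],\qquad 0\leq a_1<b_1<\cdots<a_n<b_n ,
\]
whose intervals are called \textit{stages}. Write $t$ for the total length of the stages and $D=b_n$. The pattern is fixed and known to both players. The attacker chooses only the starting time $\tau\geq0$, and is then exposed during $\tau+A$. He cannot alter the timetable once he has begun. Each patroller who passes during $\tau+A$ detects him independently with probability $p\in(0,1]$. The payoff to the defender is the probability of at least one detection.

While he waits, the attacker \textit{recognizes} each passing patroller independently with probability $\sigma\in[0,1]$. Patrollers are uniformed if $\sigma=1$ and undercover if $\sigma=0$. An attacker strategy is a bounded stopping time $\tau$ for the history of recognized arrivals, with private randomization allowed. The value $V_\sigma(\la,A,p)$ is the supremum over defender strategies of the infimum over attacker strategies of the payoff.

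Let $f(n)=1-(1-p)^n$ for $n=0,1,\ldots$, with $0^0=1$, and extend $f$ to $[0,\infty)$ by linear interpolation. The function $f$ is concave and nondecreasing. Define
\[
\Vup(\la,t,p)=f(\la t),\qquad \Vlo(\la,t,p)=1-e^{-p\la t}.
\]
\cite{Lin2022} proved that $V_1=V_0=\Vup$ when $A=(0,t]$, and pointed out that Poisson dispatch, which yields $\Vlo$, is inferior. It is easy to see that the value for every pattern lies between $\Vlo$ and $\Vup$. Our main result, Theorem~\ref{th:main}, shows that visibility alone can account for this entire gap. For every $\eps>0$ and $\sigma>0$, there is one pattern $A$ such that
\[
V_0(\la,A,p)\geq \Vup(\la,t,p)-\eps
\quad\text{and}\quad
V_\sigma(\la,A,p)\leq \Vlo(\la,t,p)+\eps
\]
for all $\la$ and $p$. The second inequality covers every defender strategy, with no assumption of stationarity or limited memory. It follows that the infimum of $V_\sigma/V_0$ is exactly $1-1/e$ for each $\sigma>0$. The pattern has very many stages, but we also give a two-stage attack with $V_1/V_0\leq 8/9$. In the other direction, Lin's formula holds at all rates precisely when translates of $A$ tile the line.

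Much of the literature on patrolling games assumes that the patroller cannot be seen. This is the case in the graph model of \cite{Alpern2011}, in the model with imperfect detection of \cite{Lin2014}, and in the continuous models of \cite{Garrec2019} and \cite{Alpern2022c}. \cite{Kempe2018} let the attacker choose how long to attack, and show that suitable nearly regular schedules are optimal. \cite{Mellor2026} minimize the expected time to detection at dispersed locations.

Attackers who watch the patrol are studied by \cite{Basilico2012} and, under several levels of visibility, by \cite{Yang2024}. \cite{Alpern2022u} show that a uniform can reduce the interception probability by as much as a factor of four for a single patroller moving on a network. In the present model, as in Lin's, the defender faces no constraint on movement, so any loss is due to timing alone. In all of these works an attack occupies one unbroken period, and we know of no earlier comparison of visible and invisible patrollers against a fixed multistage attack. Tilings of the line by one set are a classical subject; see \cite{Lagarias1996}.

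Section~\ref{sec:location} gives the general bounds, the result on tilings, and the two-stage example. Section~\ref{sec:worst} proves the main result, and Section~\ref{sec:perimeter} transfers the results to the whole perimeter. Section~\ref{sec:finite} closes the gap between Lin's bounds for his finite time game. Section~\ref{sec:concluding} discusses what remains open.

\section{Staged Attacks at One Location}
\label{sec:location}

The following description of detection will be convenient. Declare each patroller \textit{alert} with probability $p$, independently of everything else and without telling the attacker. The attack is detected if and only if an alert patroller passes during $\tau+A$. By the strong law of large numbers, the alert patrollers almost surely satisfy \eqref{eq:rate} with $p\la$ in place of $\la$.

\subsection{General Bounds}

\begin{lemma}
\label{le:bounds}
For every pattern $A$ of total length $t$ and every $\sigma\in[0,1]$,
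\[
\Vlo(\la,t,p)\leq V_1(\la,A,p)\leq V_\sigma(\la,A,p)\leq V_0(\la,A,p)\leq \Vup(\la,t,p).
\]
\end{lemma}
\textit{Proof.}
If patrollers arrive in a Poisson process of rate $\la$, the strong Markov property shows that $N(\tau+A)$ is Poisson with mean $\la t$ for every attacker strategy. This gives the first inequality. The next two hold because the attacker can discard observations at random.

For the last, let $\tau$ be uniform on $[0,T]$. Given the schedule, the mean of $N(\tau+A)$ is at most $tN((0,T+D])/T$. By Jensen's inequality, the conditional detection probability is at most $f(tN((0,T+D])/T)$. Let $T\rightarrow\infty$, and apply \eqref{eq:rate} and Fatou's lemma to the probability of escaping detection.
\hfill $\Box$

\bigskip

The last step is the concavity argument of \cite{Lin2014} and \cite{Lin2022}.

\subsection{Patterns That Tile}

Say that $A$ \textit{tiles} if there is a set $Z\subset\mathbb{R}$ such that the translates $A-z$, $z\in Z$, partition $\mathbb{R}$. Equivalently, every translate $\tau+A$ contains exactly one point of $Z$. For example, $(0,t]$ tiles with $Z=t\mathbb{Z}$, and $(0,1]\cup(2,3]$ tiles with $Z=\{0,1\}+4\mathbb{Z}$. Lin's schedule of blue and red patrollers can be carried over to any such pattern.

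\begin{theorem}
\label{th:tile}
If $A$ tiles, then $V_\sigma(\la,A,p)=\Vup(\la,t,p)$ for all $\sigma$, $\la$, and $p$. If $A$ does not tile, then $V_\sigma(1/t,A,p)<\Vup(1/t,t,p)$ for all $\sigma$ and $p$.
\end{theorem}
\textit{Proof.}
Suppose that $A$ tiles with $Z$. Points of $Z$ are at least $b_1-a_1$ apart. Integrating $|Z\cap(\tau+A)|=1$ over $\tau\in[0,T]$ gives
\[
t\,|Z\cap(D,T]|\leq T\leq t\,|Z\cap(0,T+D]|,
\]
so $Z$ has density $1/t$. Write $\la t=m+r$, with $m$ an integer and $0\leq r<1$. Choose $u_0,\ldots,u_m$ so that the sets $Z+u_i$ are disjoint. Place a blue patroller at each positive point of $Z+u_1,\ldots,Z+u_m$. At each positive point of $Z+u_0$, toss an independent coin and place a red patroller with probability $r$. This schedule has rate $\la$.

Every attack meets exactly $m$ blue patrollers and exactly one point of $Z+u_0$. That point is $z$ when $\tau\in z-A$. Because $z-A\subset(-\infty,z)$, this event is determined by the attacker's information strictly before time $z$, and is independent of the coin at $z$. Summing over $z$, the attack meets a red patroller with probability $r$. The detection probability is therefore $(1-r)f(m)+rf(m+1)=f(\la t)$, which is optimal by Lemma~\ref{le:bounds}.

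Now suppose that $A$ does not tile. We claim that there are $R,\eta>0$ such that
\begin{equation}
\int_y^{y+R}|N(\tau+A)-1|\,d\tau\geq\eta
\label{eq:defect}
\end{equation}
for every $y$ and the counting measure $N$ of every locally finite multiset in $\mathbb{R}$. Otherwise, after translation, there are counting measures $N_j$ with
\[
\int_{-j}^{j}|N_j(\tau+A)-1|\,d\tau<1/j .
\]
For $b>0$ and $j\geq b+D$, we have
\[
tN_j([-b,b])\leq\int_{-b-D}^{b}N_j(\tau+A)\,d\tau\leq 2b+D+1 .
\]
Hence a subsequence converges vaguely to the counting measure $N$ of a locally finite multiset. Along it, $N_j(\tau+A)\rightarrow N(\tau+A)$ for all but countably many $\tau$. By Fatou's lemma, $N(\tau+A)=1$ for almost every $\tau$. Since $N(\tau+A)$ is right-continuous in $\tau$, it equals 1 everywhere. Thus $A$ tiles, a contradiction that proves the claim.

For every integer $n\geq0$,
\[
f(n)\leq p+\Big(p-\frac{p^2}{2}\Big)(n-1)-\frac{p^2}{2}\,|n-1|,
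\]
because equality holds for $n=0,1,2$ and $f$ is concave. Let $\la=1/t$, take $\tau$ uniform on $[0,iR]$, and let the integer $i$ tend to infinity. Given the schedule, the mean of $N(\tau+A)$ has upper limit at most 1, while the mean of $|N(\tau+A)-1|$ is at least $\eta/R$ by \eqref{eq:defect}. As in Lemma~\ref{le:bounds}, it follows that $V_\sigma\leq V_0\leq p-p^2\eta/(2R)<p=\Vup$.
\hfill $\Box$

\subsection{An Attack in Two Stages}

The second part of Theorem~\ref{th:tile} lowers the value for uniformed and undercover patrollers alike. The next example separates the two.

\begin{theorem}
\label{th:two}
Let $A=(0,2]\cup(3,4]$ and $\la\leq1/4$. Then
\[
V_0(\la,A,p)=3p\la,\qquad V_1(\la,A,p)\leq\frac{6p\la}{2+p\la}<3p\la .
\]
In particular, if $\la=1/4$ and $p=1$, then $V_0=3/4$ and $V_1\leq2/3$.
\end{theorem}
\textit{Proof.}
Space undercover patrollers $1/\la\geq4$ apart, with a uniformly random phase. An attack meets at most one of them, and meets one with probability $3\la$. Thus $V_0\geq 3p\la=\Vup$, and equality follows from Lemma~\ref{le:bounds}.

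To bound $V_1$, we may let the attacker see which past patrollers were alert. Indeed, he can substitute his own independent coin tosses without changing the joint distribution of $\tau$, the schedule, and the alertness of the patrollers after $\tau$.

\textit{Mark} the integer 1, and mark each integer $x\geq2$ for which $(x-1,x]$ contains an alert patroller. The \textit{age} of an integer $s\geq1$ is its distance from the last marked integer not exceeding $s$. At each integer time of age $j$, the attacker issues $w_j$ tickets, where
\[
(w_0,w_1,w_2,w_3,w_4,w_5,\ldots)=(3,3,2,1,2,2,\ldots).
\]
He picks $J$ uniformly from $\{1,\ldots,T\}$ and starts when the $J$th ticket is issued. A ticket issued at time $s$ \textit{loses} if $s+1$, $s+2$, or $s+4$ is marked. The attack is detected exactly when the chosen ticket loses.

A \textit{cycle} consists of a marked integer and the unmarked integers that follow it. In a cycle of length $G$, the tickets at ages $G-1$, $G-2$, and $G-4$ lose, whenever those ages exist. Their number is
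\[
3,\ 6,\ 5,\ 6,\ 6,\ 6,\ 5\quad\text{for } G=1,\ldots,7,
\]
and 6 for $G\geq8$. The only other tickets that can lose are those at age $G-3$, and they lose only if the next cycle has length 1. There are at most 3 of them, and we charge them to that next cycle. An infinite cycle has no losing tickets. Hence the first $\kappa$ cycles contain at most $6\kappa+3$ losing tickets.

Let $R\geq T/3$ be the time at which ticket $T$ is issued, and let $\kappa$ be the number of marked integers up to $R$. Since $w_0+\cdots+w_{j-1}\geq2j+1$ for all $j\geq1$, we have $T+2\geq2R+\kappa$. Given the marks, the detection probability is therefore at most $(6\kappa+3)/(2R+\kappa-2)$. Almost surely $\limsup_{T}\kappa/R\leq p\la$, and the bound follows from Fatou's lemma.
\hfill $\Box$

\section{The Worst Attack Pattern}
\label{sec:worst}

Divide time into \textit{cells} $(x-1,x]$, indexed by integers $x$. For a large integer $M$, call $\lceil x/M\rceil$ the \textit{block} of cell $x$, and call the residue of $x$ modulo $M$ its \textit{phase}. Our pattern uses at most one cell of each phase, in a block chosen at random. A small fraction of the phases are not used at all.

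Patrollers in different cells of the same phase can never meet the same attack, so their efforts never overlap. Undercover patrollers take advantage of this by keeping to a few secret phases. Patrollers in different phases, on the other hand, behave almost independently. An attacker who can see the patrol times his start so that every phase he has recently seen is one that his attack does not use.

The defender can respond by changing phases, and she may keep each phase for any length of time, at any density, and alongside any number of others. The first lemma will show that the gain from reusing a phase is always canceled by the loss from revealing it. In the lemma, $S$ represents the set of blocks in which one phase is patrolled. For a positive integer $k$, write
\[
\ell(n)=-\ln\Big(1-\frac{n}{k+1}\Big),\qquad n=0,1,\ldots,k .
\]

\begin{lemma}
\label{le:charge}
Let $S$ be a finite set of integers. For each integer $s$, let
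\[
n(s)=|S\cap\{s+1,\ldots,s+k\}|,\qquad m(s)=|S\cap\{s-k+1,\ldots,s\}| .
\]
Then
\begin{equation}
\sum_{s\notin S}\ell(n(s))\leq|S| .
\label{eq:charge}
\end{equation}
Moreover, for $\sigma\in(0,1]$,
\begin{equation}
\sum_{s\in\mathbb{Z}}(1-\sigma)^{m(s)}\,\ell(n(s))\leq(1+\beta)|S|,
\qquad\text{where }\beta=\frac{2\ln(k+1)}{\sigma k}.
\label{eq:charge2}
\end{equation}
\end{lemma}
\textit{Proof.}
First note that
\[
\ell(n)=\sum_{i=1}^{n}\ln\Big(1+\frac{1}{k+1-i}\Big)\leq\sum_{i=1}^{n}\frac{1}{k+1-i}.
\]
Let each $s\notin S$ charge $1/(k+1-i)$ to the $i$th smallest element of $S\cap\{s+1,\ldots,s+k\}$, for $i=1,\ldots,n(s)$. The total charge is at least the left side of \eqref{eq:charge}.

Fix $x\in S$, and suppose that $d$ of the integers $x-k,\ldots,x-1$ lie outside $S$. These are exactly the integers that charge $x$. For any one of them, say $s$, the rank of $x$ is
\[
i=|S\cap\{s+1,\ldots,x\}|\leq|S\cap\{x-k,\ldots,x\}|=k+1-d ,
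\]
so the charge is at most $1/d$. Thus $x$ receives at most 1 in total, which proves \eqref{eq:charge}.

For \eqref{eq:charge2}, it remains to bound the terms with $s\in S$. By convexity, $\ell(n)\leq n\ln(k+1)/k$. Let $I_j=\{jk+1,\ldots,jk+k\}$. If $s$ is the $i$th smallest element of $S\cap I_j$, then $m(s)\geq i$ and $n(s)\leq|S\cap(I_j\cup I_{j+1})|$. Since $\sum_{i\geq1}(1-\sigma)^i\leq1/\sigma$, these terms add up to at most
\[
\frac{\ln(k+1)}{\sigma k}\sum_j|S\cap(I_j\cup I_{j+1})|=\beta|S| ,
\]
which completes the proof.
\hfill $\Box$

\bigskip

We next construct the pattern. Let $h:\mathbb{Z}\rightarrow\{0,1,\ldots,k-1\}$ have period $M$, and define
\begin{equation}
B=\{x\geq1 : \lceil x/M\rceil=h(x)\},\qquad A=\bigcup_{x\in B}(x-1,x].
\label{eq:pattern}
\end{equation}
If $h(c)>0$, then $B$ has exactly one cell of phase $c$, in block $h(c)$. If $h(c)=0$, it has none. For a set $O$ of phases, let
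\[
\Theta(O)=\{\theta\in\{0,\ldots,M-1\} : h(c-\theta)=0\text{ for all }c\in O\}.
\]
These are the delays $\theta$ for which $B+\theta$ avoids every phase in $O$.

Because the defender knows $h$, a single choice of $h$ must work against all placements of her patrollers. We obtain one by the standard combination of concentration and a union bound, in the spirit of the correlation estimates for random sequences in \cite{Cassaigne2002}. We use the inequality of \cite{McDiarmid1989}: if $F$ is a function of $M$ independent random variables, and changing any one of them changes $F$ by at most $b$, then
\[
P\{|F-E[F]|\geq\eta\}\leq2\exp\big(-2\eta^2/(Mb^2)\big).
\]

\begin{lemma}
\label{le:pattern}
Let $k\geq2$ and $C\geq1$ be integers, let $\gamma\in(0,1)$, and write $\delta=2/(k+1)$. There exist $M$ and $h$ with the following properties.
\begin{enumerate}
\item $|B|\geq(1-2\delta)M$.
\item Let $O$ be any set of at most $C$ phases, and let $X$ be any set of at most $C$ cells in $\{1,\ldots,kM\}$. Write $n_c$ for the number of cells of phase $c$ in $X$. Then $\Theta(O)$ is nonempty, and if $\theta$ is uniform on $\Theta(O)$, then
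\begin{equation}
P\{X\cap(B+\theta)=\emptyset\}\geq\prod_{c\notin O}\Big(1-\frac{n_c}{k+1}\Big)-2\gamma .
\label{eq:avoid}
\end{equation}
\end{enumerate}
\end{lemma}
\textit{Proof.}
Choose $h(1),\ldots,h(M)$ independently. Each equals 0 with probability $\delta$, and equals each of $1,\ldots,k-1$ with probability $1/(k+1)$. Define
\[
F(O,X)=\frac1M\,\big|\{\theta\in\Theta(O) : X\cap(B+\theta)=\emptyset\}\big| ,
\]
and write $\Pi$ for the product in \eqref{eq:avoid}.

Fix $\theta$. Whether $\theta$ is counted in $F(O,X)$ is decided by one condition for each phase $c$. That condition involves only $h(c-\theta)$, so the conditions are independent. For $c\in O$, the condition is $h(c-\theta)=0$, which has probability $\delta$ and keeps all cells of phase $c$ out of $B+\theta$. For $c\notin O$, each of the $n_c$ cells rules out at most one positive value of $h(c-\theta)$, so the condition has probability at least $1-n_c/(k+1)$. Therefore
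\[
E[F(O,X)]\geq\delta^{|O|}\,\Pi,\qquad E[F(O,\emptyset)]=\delta^{|O|}.
\]

Changing one of $h(1),\ldots,h(M)$ affects at most $|O|+|X|\leq2C$ values of $\theta$, and so changes $F(O,X)$ by at most $2C/M$. There are at most $(kM+1)^{2C}$ pairs $(O,X)$. With $\eta=\gamma\delta^C$, the probability that some $F(O,X)$ differs from its mean by $\eta$ or more is at most
\begin{equation}
2\,(kM+1)^{2C}\exp\Big(-\frac{\eta^2M}{2C^2}\Big),
\label{eq:union}
\end{equation}
which is less than 1 for large $M$. Fix such an $M$, and an $h$ for which no such deviation occurs.

We then have $|B|/M=1-F(\{0\},\emptyset)\geq1-\delta-\eta\geq1-2\delta$. Since $\eta\leq\gamma\delta^{|O|}$, we also have $F(O,\emptyset)>0$, and the probability in \eqref{eq:avoid} is
\[
\frac{F(O,X)}{F(O,\emptyset)}\geq\frac{\max\{\Pi-\gamma,0\}}{1+\gamma}\geq\Pi-2\gamma ,
\]
as required.
\hfill $\Box$

\bigskip

We can now prove the main result.

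\begin{theorem}
\label{th:main}
For every $\eps\in(0,1)$, $\sigma\in(0,1]$, and $t>0$, there is a pattern $A$ of total length $t$ such that, for all $\la>0$ and $p\in(0,1]$,
\begin{align}
V_0(\la,A,p)&\geq\Vup(\la,t,p)-\eps, \label{eq:main0}\\
V_\sigma(\la,A,p)&\leq\Vlo(\la,t,p)+\eps. \label{eq:main1}
\end{align}
\end{theorem}
\textit{Proof.}
Choose $k$ so large that
\[
\delta=\frac{2}{k+1}\leq\frac{\eps^2}{16},\qquad
\beta=\frac{2\ln(k+1)}{\sigma k}\leq\frac{\eps}{4}.
\]
Apply Lemma~\ref{le:pattern} with $C=\lceil16k/\eps^2\rceil$ and $\gamma=\eps/8$, and let $A$ be the pattern in \eqref{eq:pattern}. By changing the unit of time, we may assume that $t=|B|$. Then
\begin{equation}
t\leq M\leq\frac{t}{1-2\delta}\leq\Big(1+\frac{\eps^2}{4}\Big)t .
\label{eq:M}
\end{equation}

\medskip
\noindent\textit{1. High patrol rates.}
Write $\mu=\la t$, and suppose that $\mu>1/\eps$. By convexity, $1-\Vup\geq(1-p)^\mu$. By Bernoulli's inequality,
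\[
e^{p\mu}(1-p)^\mu\geq(1-p^2)^\mu\geq1-\mu p^2 .
\]
Hence
\[
\Vup-\Vlo\leq e^{-p\mu}-(1-p)^\mu\leq\frac{(p\mu)^2e^{-p\mu}}{\mu}\leq\frac1\mu<\eps ,
\]
and both claims follow from Lemma~\ref{le:bounds}. From now on, assume that $\la t\leq1/\eps$.

\medskip
\noindent\textit{2. Undercover patrollers.}
Enlarge $A$ to a pattern $A'$ by adding, in block 1, one cell of each missing phase. Then $A'$ has total length $M$ and tiles with $Z=M\mathbb{Z}$. Use the schedule of Theorem~\ref{th:tile} for $A'$, with the shifts $u_i$ independent and uniform on $[0,M)$. It detects an attack with pattern $A'$ with probability $f(\la M)\geq f(\la t)$.

When $\sigma=0$, the starting time is independent of the schedule. The expected number of patrollers in $\tau+(A'\setminus A)$ is then $\la(M-t)$, which is at most $\eps/4$ by \eqref{eq:M}. Replacing $A'$ with $A$ lowers the detection probability by at most this amount, which proves \eqref{eq:main0}.

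\medskip
\noindent\textit{3. The attacker's strategy.}
Fix any defender strategy and a positive integer $T$. The attacker chooses $s$ uniformly from $\{k+1,\ldots,k+T\}$ and watches blocks $s-k+1,\ldots,s$. Let $O_s$ be the set of phases of the cells in which he recognizes a patroller during these blocks. If $|O_s|\leq C$, he draws $\theta$ uniformly from $\Theta(O_s)$; otherwise he takes $\theta=0$. He starts at $\tau=sM+\theta$. This is a bounded stopping time, because his observations end at time $sM$.

\medskip
\noindent\textit{4. The probability of escape.}
Condition on the entire schedule and on which patrollers are alert. The remaining randomness lies in $s$, in which patrollers are recognized, and in $\theta$. Write $E'$ for the conditional expectation, and $e_T$ for the conditional probability that the attack is not detected.

Let $Q_T$ be the number of patrollers in blocks $1,\ldots,T+2k$, and let $Q'_T$ be the number of alert ones among them. For each phase $c$, let $S_c$ be the set of those blocks in this range whose cell of phase $c$ contains an alert patroller. Then $\sum_c|S_c|\leq Q'_T$. Define $n_c(s)$ and $m_c(s)$ from $S_c$ as in Lemma~\ref{le:charge}.

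Call $s$ \textit{crowded} if blocks $s-k+1,\ldots,s+k$ contain more than $C$ patrollers. Each patroller is counted for at most $2k$ values of $s$, so at most $2kQ_T/C$ of the attacker's choices are crowded. Let
\[
X_s=\{x\in\{1,\ldots,kM\} : \text{cell } sM+x \text{ contains an alert patroller}\}.
\]
This set has $n_c(s)$ cells of phase $c$. Since $B+\theta\subset\{1,\ldots,kM\}$, the attack escapes detection if and only if $X_s\cap(B+\theta)=\emptyset$.

If $s$ is not crowded, then $|O_s|\leq C$ and $|X_s|\leq C$. By Lemma~\ref{le:pattern}, the probability of escape given $s$ and $O_s$ is then at least $e^{-L_s}-2\gamma$, where
\[
L_s=\sum_{c\notin O_s}\ell(n_c(s))\geq0 .
\]
Averaging, and then applying Jensen's inequality, gives
\begin{equation}
e_T\geq E'[e^{-L_s}]-2\gamma-\frac{2kQ_T}{CT}
\geq e^{-E'[L_s]}-2\gamma-\frac{2kQ_T}{CT}.
\label{eq:escape}
\end{equation}

At least $m_c(s)$ patrollers of phase $c$ pass while the attacker is watching. Given $s$, the probability that $c\notin O_s$ is therefore at most $(1-\sigma)^{m_c(s)}$. Applying \eqref{eq:charge2} to each $S_c$ yields
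\begin{equation}
E'[L_s]\leq\frac1T\sum_c\sum_{j=k+1}^{k+T}(1-\sigma)^{m_c(j)}\,\ell(n_c(j))
\leq(1+\beta)\frac{Q'_T}{T}.
\label{eq:L}
\end{equation}

Almost surely, $\limsup_T Q_T/T\leq\la M$ and $\limsup_T Q'_T/T\leq p\la M$. From \eqref{eq:M}, we have $\la M\leq2/\eps$ and $(1+\beta)M\leq(1+\eps)t$. Substituting in \eqref{eq:escape} and \eqref{eq:L}, we obtain, almost surely,
\[
\liminf_{T\rightarrow\infty}e_T\geq e^{-(1+\eps)p\la t}-\frac{\eps}{4}-\frac{\eps}{4}\geq e^{-p\la t}-\eps .
\]
The last step uses $e^{-(1+\eps)x}\geq e^{-x}(1-\eps x)\geq e^{-x}-\eps/e$ for $x\geq0$. By Fatou's lemma, the unconditional escape probability $E[e_T]$ also has lower limit at least $e^{-p\la t}-\eps$. The defender's strategy was arbitrary, so \eqref{eq:main1} follows.
\hfill $\Box$

\bigskip

The pattern can be taken to have $a_1=0$. Moving it earlier does not affect the estimate in step 2, and the attacker can undo the move by waiting. Note also that $A'$ is obtained from $A$ by adding at most $\eps^2t/4$ to the exposure time, yet a uniform costs nothing against $A'$. A very small amount of well-placed cover is thus enough to take the defender from Lin's value almost down to the Poisson value.

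\begin{corollary}
\label{co:ratio}
For every $\sigma\in(0,1]$ and $p\in(0,1]$,
\[
\inf_{A,\la}\frac{V_\sigma(\la,A,p)}{V_0(\la,A,p)}=\frac{1-e^{-p}}{p}.
\]
The right side is smallest at $p=1$, where it equals $1-1/e$.
\end{corollary}
\textit{Proof.}
Let $p'=1-e^{-p}\leq p$. Then
\[
\Vlo(\la,t,p)=1-(1-p')^{\la t}\geq\Vup(\la,t,p')\geq\frac{p'}{p}\,\Vup(\la,t,p).
\]
The first inequality holds because a concave function lies above its linear interpolation. The second holds because $\Vup$ is concave in $p$ and vanishes at $p=0$. By Lemma~\ref{le:bounds}, the infimum is at least $p'/p$. Conversely, if $\la t=1$, then $\Vup=p$ and $\Vlo=p'$, so Theorem~\ref{th:main} gives ratios arbitrarily close to $p'/p$.
\hfill $\Box$

\bigskip

The lower bound in Corollary~\ref{co:ratio} is the familiar comparison between independent and coordinated sampling, known as the correlation gap \citep{Agrawal2012}. What is new is that the attacker can force this whole loss on a defender who is free to coordinate her patrollers in any way.

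Measured in patrollers, the cost is unbounded. Let $p=1$, and suppose that the defender needs detection probability $v<1$. For small $\eps$, against the pattern of Theorem~\ref{th:main}, an undercover rate of $(v+\eps)/t$ suffices, while the uniformed rate must be at least $-\ln(1-v+\eps)/t$. As $\eps\rightarrow0$, the ratio of these two rates tends to $-\ln(1-v)/v$. This factor is about $4.65$ at $v=0.99$ and tends to infinity as $v\rightarrow1$. By Lemma~\ref{le:bounds}, no pattern forces a larger factor.

\section{Staged Attacks on a Perimeter}
\label{sec:perimeter}

In the perimeter game of \cite{Lin2022}, the rate constraint applies to departures from a base. Each patroller makes one circuit without turning around, in a direction and at speeds chosen by the defender. The attacker selects one point of the perimeter, and may begin once enough time has passed for a first circuit. We suppose that he watches from that point and carries out all stages there.

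Lin's reduction to one location applies without change. Each patroller passes the attacker's point once, after leaving the base, so the arrivals there satisfy \eqref{eq:rate} whatever the directions and speeds. Our upper bounds therefore remain valid. If all patrollers share one direction and one constant speed, then every point sees a delayed copy of the departure schedule, so our lower bounds remain valid as well. Hence Theorems~\ref{th:tile}, \ref{th:two}, and~\ref{th:main} and Corollary~\ref{co:ratio} all hold on the perimeter.

\section{The Finite Time Game}
\label{sec:finite}

For the uninterrupted attack $A=(0,t]$, \cite{Lin2022} leaves one value undetermined. In his game $\Gamma_n(\la,t,p)$, the defender places exactly $K=\lfloor\la n^2t\rfloor$ uniformed patrollers in $[0,n^2t]$. The attacker picks a window of length $nt$ within this horizon, watches the patrol, and must complete an attack inside the window. Lin shows that choosing one of the $n^2$ consecutive periods of length $t$ at random holds the detection probability to $f(K/n^2)$. His lower bound allows for the attacker to profit from counting patrollers, and in general it meets this upper bound only as $n\rightarrow\infty$.

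In fact, counting is of no use against Lin's own schedule. The reason is the same as in the card game ``next card red'' \citep{Winkler2004}.

\begin{theorem}
\label{th:finite}
For every $n$, the value of $\Gamma_n(\la,t,p)$ is $f(K/n^2)$. The value is the same if the attacker's window is the entire horizon.
\end{theorem}
\textit{Proof.}
Only the lower bound is needed. Write $K/n^2=m+r$, with $m$ an integer and $0\leq r<1$, and let $\Delta=t/(m+1)$. Lin's schedule picks $u\in(0,\Delta)$ and places blue patrollers at $u+it+j\Delta$, for $0\leq i<n^2$ and $1\leq j\leq m$. It places red patrollers on a uniformly random subset of size $n^2r$ of the points $u+it$, $0\leq i<n^2$. Let $R_i$ indicate that there is a red patroller at $u+it$.

Condition on $u$ and on the attacker's private randomization. The attack period $(\tau,\tau+t]$ contains $m$ blue patrollers and exactly one of the points $u+it$, say the one with $i=I$. The event $\{I=i\}$ is determined by $R_0,\ldots,R_{i-1}$. Given these indicators, $R_i$ has the same distribution as the last indicator $R_{n^2-1}$. Therefore
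\[
P\{R_I=1\}=\sum_iP\{I=i,\,R_i=1\}=\sum_iP\{I=i,\,R_{n^2-1}=1\}=r .
\]
Every attacker strategy is thus detected with probability $(1-r)f(m)+rf(m+1)=f(K/n^2)$.
\hfill $\Box$

\section{Concluding Remarks}
\label{sec:concluding}

Lin's schedule works because an interval tiles the line. A defender who faces a tiling pattern can show her patrollers at no cost. For a general pattern, she cannot count on doing better than Poisson dispatch, even if she knows the pattern exactly and her patrollers are seldom recognized.

Theorem~\ref{th:main} marks the limit of what can be guaranteed, and its pattern is not meant to describe a typical intrusion. The bound on the number of stages that follows from \eqref{eq:union} is exponential in a polynomial of $1/\eps$ and $1/\sigma$, and the attacker must keep time to the resolution of a single cell. We have not determined how fast the worst ratio $V_1/V_0$ approaches $1-1/e$ as the number of stages grows, nor its exact value for two stages. Finally, Theorem~\ref{th:tile} identifies the patterns for which Lin's formula holds at all rates. We do not know whether a pattern that does not tile can have $V_1=V_0$ at all rates.

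\begin{thebibliography}{99}

\bibitem[Agrawal et~al.(2012)]{Agrawal2012}
Agrawal, S., Ding, Y., Saberi, A., and Ye, Y. (2012).
Price of correlations in stochastic optimization.
\textit{Operations Research}, 60(1):150--162.

\bibitem[Alpern et~al.(2022a)]{Alpern2022c}
Alpern, S., Bui, T., Lidbetter, T., and Papadaki, K. (2022a).
Continuous patrolling games.
\textit{Operations Research}, 70. arXiv:2008.07369.

\bibitem[Alpern et~al.(2022b)]{Alpern2022u}
Alpern, S., Chleboun, P., Katsikas, S., and Lin, K.~Y. (2022b).
Adversarial patrolling in a uniform.
\textit{Operations Research}, 70. doi:10.1287/opre.2021.2152.

\bibitem[Alpern et~al.(2011)]{Alpern2011}
Alpern, S., Morton, A., and Papadaki, K. (2011).
Patrolling games.
\textit{Operations Research}, 59(5):1246--1257.

\bibitem[Basilico et~al.(2012)]{Basilico2012}
Basilico, N., Gatti, N., and Amigoni, F. (2012).
Patrolling security games: Definition and algorithms for solving large instances with single patroller and single intruder.
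\textit{Artificial Intelligence}, 184--185:78--123.

\bibitem[Cassaigne et~al.(2002)]{Cassaigne2002}
Cassaigne, J., Mauduit, C., and S\'ark\"ozy, A. (2002).
On finite pseudorandom binary sequences VII: The measures of pseudorandomness.
\textit{Acta Arithmetica}, 103:97--118.

\bibitem[Garrec(2019)]{Garrec2019}
Garrec, T. (2019).
Continuous patrolling and hiding games.
\textit{European Journal of Operational Research}, 277(1):42--51.

\bibitem[Kempe et~al.(2018)]{Kempe2018}
Kempe, D., Schulman, L.~J., and Tamuz, O. (2018).
Quasi-regular sequences and optimal schedules for security games.
In \textit{Proceedings of the ACM--SIAM Symposium on Discrete Algorithms}. arXiv:1611.07169.

\bibitem[Lagarias and Wang(1996)]{Lagarias1996}
Lagarias, J.~C. and Wang, Y. (1996).
Tiling the line with translates of one tile.
\textit{Inventiones Mathematicae}, 124:341--365.

\bibitem[Lin(2022)]{Lin2022}
Lin, K.~Y. (2022).
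Optimal patrol of a perimeter.
\textit{Operations Research}, 70. doi:10.1287/opre.2021.2117. arXiv:1905.03600.

\bibitem[Lin et~al.(2014)]{Lin2014}
Lin, K.~Y., Atkinson, M.~P., and Glazebrook, K.~D. (2014).
Optimal patrol to uncover threats in time when detection is imperfect.
\textit{Naval Research Logistics}, 61(8):557--576.

\bibitem[McDiarmid(1989)]{McDiarmid1989}
McDiarmid, C. (1989).
On the method of bounded differences.
In \textit{Surveys in Combinatorics, 1989}, pages 148--188. Cambridge University Press.

\bibitem[Mellor et~al.(2026)]{Mellor2026}
Mellor, E., Glazebrook, K., Lin, K., and Shone, R. (2026).
Robust patrol in a dispersed environment.
arXiv:2608.10935.

\bibitem[Winkler(2004)]{Winkler2004}
Winkler, P. (2004).
\textit{Mathematical Puzzles: A Connoisseur's Collection}.
A K Peters.

\bibitem[Yang et~al.(2024)]{Yang2024}
Yang, H.-T., Weng, T.-K., Chang, T.-Y., Liu, K.~S., Lin, S., Gao, J., and Tsai, S.-Y. (2024).
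Patrol security game: Defending against adversary with freedom in attack timing, location, and duration.
arXiv:2410.15600.

\end{thebibliography}

\end{document}
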